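# On the Information a Diffusion Sample Carries about Its Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Sun and Li (2023) measure the generalization of a diffusion model by the mutual information between a generated sample and the $n$ training points. For the empirical optimal model, they bound this information under DDPM by a constant that does not decrease with $n$, and they argue that it is infinite under deterministic samplers. We study DDPM, DDIM and all samplers between them, stopped at a positive noise level. For every schedule the information is $O(1/n)$, with a constant free of the dimension and of the number of steps. Our main theorem then identifies its value. For every boundedly supported data distribution, polylogarithmically many steps suffice to make it equal to the information $J_n$ of a Gaussian kernel estimator, up to an error $\varepsilon(J_n+1/n)$. For regular data of intrinsic dimension $d_0$ and a small final noise level $\sigma$, it is therefore of exact order $\log(1+\sigma^{-d_0}/n)$, whether or not the sampler injects noise. The condition on the step size is necessary up to the power of the logarithm.

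## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) can produce new data, but they can also reproduce their training set (Carlini et al., 2023). Yi et al. (2023) quantify the second effect by the mutual information $I(x_0;S)$ between a generated sample $x_0$ and the training set $S$. Their main result (their Theorem 2) concerns DDPM run with the minimizer of the empirical noise prediction loss. For data of norm at most $R$, and in the usual DDPM notation, it reads

$$
I(x_0;S)\le \frac{(1-\beta_1)R^2}{2\beta_1^2}+\sum_{t=2}^T\frac{\bar\alpha_tR^2}{2(1-\bar\alpha_{t-1})^2}. \tag{1}
$$

This bound does not see the sample size or the geometry of the data, and it accumulates over the steps. Its proof also needs fresh noise at every step.

We first prove a bound for arbitrary schedules. If $\kappa$ is $R^2$ times the final signal-to-noise ratio, every sampler between DDPM and DDIM satisfies $I(x_0;S)\le C\kappa\min\{1,e^{C\kappa}/n\}$ (Theorem 1). Apart from the value of the absolute constant $C$, no better bound in terms of $\kappa$ and $n$ is possible.

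Our main result, Theorem 2, goes beyond the worst case. Exact reverse dynamics would output a Gaussian kernel estimator, whose information $J_n$ can be as small as $1/n$. A sampler with polylogarithmically many steps is known to match that estimator only up to a far larger error. We show that the two informations nevertheless agree up to $\varepsilon(J_n+1/n)$. The reason is that the discretization error barely depends on any single training point. To prove this we run the sampler backwards from its output. In that direction every step is non-expansive, so the effect of deleting a point is never amplified.

Thus on fine schedules the injected noise has no first-order effect on the information. The step size does have one: we give a three-point example in which log-SNR steps of order $1/\log n$ raise the information from $O(1/n)$ to at least $n^{-1/2}$.

## 2 Related Work

**Generalization of generative models.** Mutual information bounds on generalization were developed by Raginsky et al. (2016), Xu and Raginsky (2017) and Bu et al. (2020). Chen et al. (2025) bound a generation error by conditional informations, which they estimate for a discretized SDE sampler. Pai et al. (2026) study essentially our quantity under the name *model information*. They derive a $1/n$ regime in a linear Gaussian model and observe it in trained networks. Biroli et al. (2024) and Hunt et al. (2026) locate the memorization transition of the empirical posterior in high-dimensional limits.

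**Smoothed empirical measures.** Goldfeld et al. (2020) prove the $1/n$ rate for the kernel estimator in relative entropy. Block et al. (2022) refine their results, and Shen et al. (2026) use a high-probability bound of this kind for diffusion models. Section 3 uses standard arguments from this literature and from soft covering (Hayashi, 2006; Hou and Kramer, 2013). Our contribution is the analysis of the discrete samplers.

**Convergence of diffusion samplers.** Li et al. (2025) and Aghapour and Bayraktar (2026) give dimension-free discretization bounds for Gaussian mixtures, and Liang et al. (2025) treat DDIM and DDPM on low-dimensional data. Their errors are additive and polynomial in $1/T$, so they need polynomially many steps in $n$ to resolve an information of order $1/n$. We borrow three devices from this line of work:

- typical sets for mixtures (Li et al., 2025);
- tracking density ratios along a trajectory (Li et al., 2023);
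- writing a stochastic step as a deterministic step followed by noising (Karras et al., 2022; Jain and Zhang, 2025).

The new ingredient is a bound on the influence of one training point on the discretization error.

## 3 Generalization of the Kernel Estimator

Let $S=(x^1,\dots,x^n)$, $n\ge2$, be i.i.d. from a distribution $P_0$ supported in $\{x\in\mathbb R^d:|x|\le R\}$. The letters $C,c$ denote positive absolute constants that may change from line to line. Proposition 1 of Yi et al. (2023) bounds the generalization error, for test functions bounded by $M$, by a constant times $M\sqrt{I(x_0;S)/n}$. We therefore work with the mutual information throughout.

Our benchmark picks an index $\iota$ uniformly from $\{1,\dots,n\}$ and adds noise $\xi\sim\mathcal N(0,I)$:

$$
J_n=I(x^\iota+\sigma\xi;\,S).
$$

Let $p$ be the density of $P_0*\mathcal N(0,\sigma^2I)$, and let $r(x,y)$ be the $\mathcal N(x,\sigma^2I)$ density at $y$ divided by $p(y)$. With $r=r(X,Y)$ for independent $X\sim P_0$ and $Y\sim p$, put

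$$
\Lambda_n=\mathbb E\Big[(r-1)\log\Big(1+\frac{r-1}{n}\Big)\Big].
$$

Write $\mathsf N(t)$ for the number of closed balls of radius $t$ needed to cover the support of $P_0$. For $d_0>0$, call $P_0$ *$d_0$-regular* if there are $a_1,a_2>0$ with $a_1t^{d_0}\le P_0(B(x,t))\le a_2t^{d_0}$ for all $x$ in the support and all $0<t\le 2R$.

**Proposition 1.** *We have $\Lambda_n/3\le J_n\le\Lambda_n$ and $J_n\le\log(1+e\,\mathsf N(\sigma/2)/n)$. If $P_0$ is $d_0$-regular and $\sigma\le\sigma_0(P_0)$, then $J_n\ge1/(16n)$ and $J_n\asymp\log(1+\sigma^{-d_0}/n)$, with constants depending only on $P_0$.*

Appendix A contains the proof.

## 4 Generalization of Diffusion Samplers

### 4.1 Revisiting DDPM and DDIM

A *schedule* is a sequence $0<\bar\alpha_T<\dots<\bar\alpha_0<1$ with $\bar\alpha_T\le1/2$. Set

$$
\lambda_t=\frac{\bar\alpha_t}{1-\bar\alpha_t},\qquad \sigma=\lambda_0^{-1/2},\qquad \kappa=\lambda_0R^2 .
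$$

The empirical noise prediction loss is minimized by (Yi et al., 2023, Theorem 2)

$$
\epsilon_S^*(x,t)=\frac{x-\sqrt{\bar\alpha_t}\,\hat x_S(x,t)}{\sqrt{1-\bar\alpha_t}},\qquad
\hat x_S(x,t)=\frac{\sum_j x^j\exp\big(-\frac{|x-\sqrt{\bar\alpha_t}x^j|^2}{2(1-\bar\alpha_t)}\big)}{\sum_j\exp\big(-\frac{|x-\sqrt{\bar\alpha_t}x^j|^2}{2(1-\bar\alpha_t)}\big)} .
$$

The samplers of Song et al. (2021) start from $x_T\sim\mathcal N(0,I)$, draw independent standard Gaussians $\xi_t$, and iterate

$$
x_{t-1}=\sqrt{\bar\alpha_{t-1}}\,\hat x_S(x_t,t)+\sqrt{1-\bar\alpha_{t-1}}\Big(\varrho_t\,\epsilon^*_S(x_t,t)+\sqrt{1-\varrho_t^2}\,\xi_t\Big). \tag{2}
$$

We call step $t$ *admissible* if $\sqrt{\lambda_t/\lambda_{t-1}}\le\varrho_t\le1$. The left endpoint is the DDPM step with its usual posterior variance $\tilde\beta_t$, and the right endpoint is the deterministic DDIM step. Up to a rescaling, $\varrho_1=0$ gives the Gaussian decoder $x_0=\hat x_S(x_1,1)+\sigma\xi_1$ of Ho et al. (2020).

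The assumption $\bar\alpha_0<1$ is needed for any finite bound that holds in all dimensions.

**Proposition 2.** *If $\bar\alpha_0=1$, $P_0$ has a density and $n\le d$, then $I(x_0;S)=\infty$ for every sampler (2), including DDPM.*

So (1), too, has to be read with a noisy last step.

### 4.2 A Bound for Every Schedule

**Theorem 1.** *Take any schedule. Let the steps $t\ge2$ be admissible and let $\varrho_1\in[0,1]$. Then*

$$
I(x_0;S)\le C\kappa\,\min\Big\{1,\frac{e^{C\kappa}}{n}\Big\}.
$$

Both results are proved in Appendix B. With the decoder variance $\sigma^2=\beta_1$, Theorem 1 gives $CR^2/\beta_1$ for all $n$, whereas (1) is at least of order $R^2/\beta_1^2$ for small $\beta_1$. The first term of (1) corresponds to the smaller noise $\sigma\approx\beta_1$. For that choice Theorem 1 recovers this term up to a constant and removes the sum. In either case the information now tends to zero, and the generalization bound of Section 3 improves from $O(n^{-1/2})$ to $O(n^{-1})$.

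Theorem 1 includes DDIM, although Proposition 3 of Yi et al. (2023) asserts infinite information for every deterministic rule. Their argument evaluates $I(x_0;S\mid x_T)$, which is only an upper bound on $I(x_0;S)$. Within the family (2), infinite information comes from a noiseless endpoint, as in Proposition 2.

## 5 Fine Schedules Match the Kernel Estimator

### 5.1 The Information Is Determined up to a Relative Error

Define the *mesh* $h$ of a schedule and a size parameter $N$ by

$$
h=\max\Big\{\max_{t}\log\frac{\lambda_{t-1}}{\lambda_t},\ \sqrt{\lambda_T(d+R^2)}\Big\},\qquad N=\frac{nT\lambda_0}{h\lambda_T}.
$$

**Theorem 2 (main theorem).** *There is an absolute constant $C$ with the following property. Suppose that all steps are admissible, that $h\le1$, and that $\varepsilon:=Ch\log^6N\le1$. Then, for every $P_0$ supported in the ball of radius $R$,*

$$
\big|I(x_0;S)-J_n\big|\le\varepsilon\Big(J_n+\frac1n\Big),
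$$

*where $J_n$ is taken at $\sigma=\lambda_0^{-1/2}$.*

The proofs for this section are in Appendix C. For $\lambda_0\ge1$, a schedule uniform in $\log\lambda$ with $\lambda_T=h^2/(d+R^2)$ reaches accuracy $\varepsilon$ with

$$
T=O\Big(\varepsilon^{-1}\log^7\frac{n\lambda_0(d+R^2)}{\varepsilon}\Big)
$$

steps. Combining the theorem with Proposition 1 gives explicit rates.

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$
I(x_0;S)\le(1+\varepsilon)\log\Big(1+\frac{e\,\mathsf N(\sigma/2)}{n}\Big)+\frac\varepsilon n .
$$

*If moreover $P_0$ is $d_0$-regular, $\sigma\le\sigma_0(P_0)$ and $\varepsilon\le1/34$, then*

$$
\Big|\frac{I(x_0;S)}{J_n}-1\Big|\le17\varepsilon,\qquad I(x_0;S)\asymp\log\Big(1+\frac{\sigma^{-d_0}}{n}\Big).
$$

The dependence on the noise level is polynomial in (1) and logarithmic here. The lower bound shows that the information becomes small exactly when $n\gg\sigma^{-d_0}$. This is consistent with the memorization that Yi et al. (2023) observe for the empirical optimum on images.

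### 5.2 The Bounds Cannot Be Substantially Improved

**Corollary 2.** *For all $n\ge2$ and $\kappa>0$ there are a dimension, a distribution and a schedule for which every admissible sampler has $I(x_0;S)\ge c\kappa\min\{1,e^{\kappa/4}/n\}$.*

Hence Theorem 1 has the right form. The next result shows that the mesh in Theorem 2 must shrink at least like $1/\log n$.

**Proposition 3.** *There are absolute constants $C_0,n_0$ such that the following holds for $n\ge n_0$ and $4C_0^2/\log n\le h\le1$. For some distribution on $\{-1,0,1\}$ and some schedule with mesh $h$ and $\log N\le C\log n$, DDIM satisfies*

$$
J_n\le\frac9n,\qquad I(x_0;S)\ge\exp\big(-C_0\sqrt{h^{-1}\log n}\big)\ge n^{-1/2}.
$$

The example exploits the tendency of diffusion samplers to leave mass between modes (Aithal et al., 2024). That mass reveals whether the training set contains a rare point lying there.

## 6 Conclusion

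At a positive final noise level, a sample from the empirical optimal model carries $O(1/n)$ information about the training set, under both stochastic and deterministic sampling. On fine schedules this information matches that of the kernel estimator up to a small relative error. The exponent $6$ in Theorem 2 is not optimized, and Proposition 3 shows only that it cannot be below $1$. Schedules with large final log-SNR steps are covered by Theorem 1 alone. Our results concern the empirical optimum and make no claim about trained networks.

## References

- Aghapour, A., Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV. arXiv:2605.07969.
- Aithal, S., Maini, P., Lipton, Z., Kolter, J. Z. (2024). Understanding hallucinations in diffusion models through mode interpolation. NeurIPS.
- Biroli, G., Bonnaire, T., de Bortoli, V., Mézard, M. (2024). Dynamical regimes of diffusion models. Nature Communications.
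- Block, A., Jia, Z., Polyanskiy, Y., Rakhlin, A. (2022). Rate of convergence of the smoothed empirical Wasserstein distance. Preprint.
- Bu, Y., Zou, S., Veeravalli, V. (2020). Tightening mutual information based bounds on generalization error. arXiv:1901.04609.
- Carlini, N., et al. (2023). Extracting training data from diffusion models. USENIX Security.
- Chen, Q., Zhu, J., Shkurti, F. (2025). Generalization in VAE and diffusion models: a unified information-theoretic analysis. arXiv:2506.00849.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. arXiv:1905.13576.
- Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inf. Theory.
- Ho, J., Jain, A., Abbeel, P. (2020). Denoising diffusion probabilistic models. NeurIPS.
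- Hou, J., Kramer, G. (2013). Informational divergence approximations to product distributions. Canadian Workshop on Information Theory.
- Hunt, H., Kamb, M., Ganguli, S. (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- Jain, N., Zhang, T. (2025). A sharp KL-convergence analysis for diffusion models under minimal assumptions. arXiv:2508.16306.
- Karras, T., Aittala, M., Aila, T., Laine, S. (2022). Elucidating the design space of diffusion-based generative models. NeurIPS.
- Li, G., Cai, C., Wei, Y. (2025). Dimension-free convergence of diffusion models for approximate Gaussian mixtures. arXiv:2504.05300.
- Li, G., Wei, Y., Chen, Y., Chi, Y. (2023). Towards faster non-asymptotic convergence for diffusion-based generative models. arXiv:2306.09251.
- Liang, J., Huang, Z., Chen, Y. (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.
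- Pai, D., Stančević, D., Ma, Y., Ambrogioni, L. (2026). Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337.
- Raginsky, M., Rakhlin, A., Tsao, M., Wu, Y., Xu, A. (2016). Information-theoretic analysis of stability and bias of learning algorithms. IEEE ITW.
- Shen, Z., Hsieh, Y.-P., He, N. (2026). Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
- Song, J., Meng, C., Ermon, S. (2021). Denoising diffusion implicit models. ICLR.
- Xu, A., Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS.
- Yi, M., Sun, J., Li, Z. (2023). On the generalization of diffusion model. arXiv:2305.14712.

## A Proofs in Section 3

Let $\varphi(a)=a\log a-a+1$. Take $Y\sim p$ independent of $S$, and put $r_i=r(x^i,Y)$, $u_i=(r_i-1)/n\ge-1/2$ and $\bar r=\frac1n\sum_ir_i$. Given $Y$, the $r_i$ are i.i.d. with mean one. The kernel estimator has density $\bar r$ relative to $p$, so $J_n=\mathbb E\varphi(\bar r)=\mathbb E[r_1\log\bar r]$.

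**Proof of Proposition 1.** Jensen's inequality over $r_2,\dots,r_n$ gives $J_n\le\mathbb E[r_1\log(1+u_1)]$. This is at most $\Lambda_n$, because $\mathbb E\log(1+u_1)\le0$. By Jensen's inequality under the law tilted by $r_1$, it is also at most $\log(1+\mathbb Er^2/n)$.

Since the $x^i$ are independent,

$$
J_n\ge\sum_iI(x^\iota+\sigma\xi;x^i)=n\,\mathbb E\varphi(1+u_1). \tag{3}
$$

The function $3\varphi(1+u)-u\log(1+u)$ and its derivative vanish at $0$, and its second derivative is $(1+2u)/(1+u)^2$. It is thus nonnegative for $u\ge-1/2$, which gives $J_n\ge\Lambda_n/3$.

Under the law tilted by $r$, we have $Y=X+\sigma\xi$ and

$$
\frac1r=\int e^{\langle\xi,v\rangle-|v|^2/2}\,P_0(dx'),\qquad v=\frac{x'-X}{\sigma}. \tag{4}
$$

Restrict the integral to $B(X,\sigma)$ and apply Jensen's inequality. This gives $1/r\ge P_0(B(X,\sigma))e^{\langle\xi,\bar v\rangle-1/2}$, where $|\bar v|\le1$ and $\bar v$ depends only on $X$. Hence

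$$
\mathbb Er^2\le e\,\mathbb E\frac1{P_0(B(X,\sigma))}\le e\,\mathsf N(\sigma/2).
$$

The last step uses a partition of the support into $\mathsf N(\sigma/2)$ cells of diameter at most $\sigma$.

For regular $P_0$, the middle term is at most $e\sigma^{-d_0}/a_1$, which proves the upper bound. For the lower bound, split (4) into the shells $j\le|v|<j+1$. On the event $|\xi|\le2\sqrt d$, which has probability at least $3/4$,

$$
\frac1r\le\sum_{j\ge0}a_2((j+1)\sigma)^{d_0}e^{2\sqrt d(j+1)-j^2/2}=:\frac{\sigma^{d_0}}{a_3}.
$$

The quantity $\Lambda_n$ is the tilted expectation of $(1-1/r)\log(1+(r-1)/n)\ge0$. Once $a_3\sigma^{-d_0}\ge2$, we therefore have $J_n\ge\frac18\log(1+a_3\sigma^{-d_0}/(2n))\ge1/(16n)$. ∎

We will also need to control the squared posterior weights $r_i/(n\bar r)$.

**Lemma 1.** $\ \mathbb E\big[\bar r\sum_i(r_i/(n\bar r))^2\big]\le C(J_n+1/n)$.

*Proof.* If $\bar r<1/2$, the integrand is at most $\bar r\le4\varphi(\bar r)$. Otherwise its $i$-th term is at most

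$$
\min\{2r_i^2/n^2,\ r_i/n\}\le4/n^2+4\min\{u_i^2,|u_i|\}\le4/n^2+C\varphi(1+u_i).
$$

Sum over $i$ and use (3). ∎

## B Proofs in Section 4

**Proof of Proposition 2.** The output $x_0=\hat x_S(x_1,1)$ lies in the affine hull of $S$. For a fixed $x$, the $n\le d$ vectors $x^i-x$ are almost surely linearly independent, so $x$ lies outside that hull. The joint law of $(x_0,S)$ is therefore singular with respect to the product of its marginals. ∎

### B.1 The Sampler as an Invertible Map

Fix $S$ and put $y_j=x^j/R$. Let $\gamma$ denote both the standard Gaussian measure on $\mathbb R^d$ and its density. For a probability vector $\pi$, the mixture $\mu_s=\sum_j\pi_j\mathcal N(sy_j,I)$ has $\gamma$-density

$$
Z(z,s)=\sum_j\pi_je^{s\langle z,y_j\rangle-s^2|y_j|^2/2}.
$$

Let $w_j(z,s)$ be the $j$-th term divided by $Z$. Let $m(z,s)$ and $K(z,s)$ be the mean and covariance of the $y_j$ under $w$. Then $\nabla_zm=sK\succeq0$.

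Reindex by $k=T-t$, and set $z_k=x_t/\sqrt{1-\bar\alpha_t}$, $s_k=R\sqrt{\lambda_t}$, $\rho_k=\varrho_t$ and $\bar\rho_k=\sqrt{1-\rho_k^2}$. A subscript $k$ on $w_j$, $m$ or $K$ means evaluation at $(z_k,s_k)$. For uniform $\pi$, the recursion (2) becomes

$$
z_{k+1}=\rho_kz_k+b_km_k+\bar\rho_k\xi_k,\qquad b_k=s_{k+1}-\rho_ks_k>0, \tag{5}
$$

with $z_0\sim\mathcal N(0,(1+\lambda_T)I)$ and $\lambda_T\le1$. We use (5) for general $\pi$ as well. Write $\bar s=s_T=\sqrt\kappa$. An admissible step has $b_k\le2(s_{k+1}-s_k)$, so $\sum_kb_k\le3\bar s$.

Set $(\delta_k,c_k)=(b_k/\rho_k,0)$ if $\rho_k\ge1/2$, and $(\delta_k,c_k)=(0,b_k/\bar\rho_k)$ otherwise. Then $a_k=\delta_k+c_k$ satisfies $\sum_ka_k\le6\bar s$. Step (5) is a shift followed by an orthogonal map:

$$
u_k=z_k+\delta_km_k,\quad \eta_k=\xi_k+c_km_k,\qquad
z_{k+1}=\rho_ku_k+\bar\rho_k\eta_k,\quad \zeta_k=\bar\rho_ku_k-\rho_k\eta_k .
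$$

The map $z\mapsto z+\delta_km(z,s_k)$ is the gradient of a smooth 1-strongly convex function, so it is a diffeomorphism with a 1-Lipschitz inverse. Hence

$$
(z_0,\xi_0,\dots,\xi_{T-1})\longmapsto\omega=(z_T,\zeta_0,\dots,\zeta_{T-1})
$$

is a diffeomorphism. From now on we view all variables as functions of $\omega$, recovered backwards from $u_k=\rho_kz_{k+1}+\bar\rho_k\zeta_k$ and $\eta_k=\bar\rho_kz_{k+1}-\rho_k\zeta_k$.

Let $q_k=u_k$ if $\rho_k\ge1/2$, and $q_k=\eta_k$ otherwise. Let $f_*$ be the $\gamma$-density of $z_0$. By change of variables, the density $F$ of $\omega$ relative to $\Gamma=\gamma^{\otimes(T+1)}$ satisfies

$$
\log F=\log f_*(z_0)+\sum_{k<T}\Big[a_k\langle q_k,m_k\rangle-\tfrac12a_k^2|m_k|^2-\log\det(I+\delta_ks_kK_k)\Big]. \tag{6}
$$

We identify densities with the laws they define.

### B.2 Deleting One Training Point

Fix $i$. For $\theta\in[0,1]$, let $\pi_i=\theta/(n-1+\theta)$ and $\pi_j=1/(n-1+\theta)$ for $j\ne i$. Then $F_1$ describes our sampler, $F_0$ does not depend on $x^i$, and $\pi_i\le2\theta/n$. For fixed $\omega$, all variables are smooth in $\theta$. A dot denotes the total derivative $\theta\,\partial_\theta$ at fixed $\omega$. We have

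$$
\dot w_{j,k}=w_{j,k}\big(1_{\{j=i\}}-w_{i,k}+s_k\langle\dot z_k,y_j-m_k\rangle\big). \tag{7}
$$

Differentiating the two expressions for $u_k$ gives

$$
\rho_k\dot z_{k+1}=\dot z_k+\delta_k\dot m_k=(I+\delta_ks_kK_k)\dot z_k+\delta_kw_{i,k}(y_i-m_k).
$$

Since $K_k\succeq0$ and $\dot z_T=0$, we obtain the basic stability estimate

$$
|\dot z_k|\le\sum_{l=k}^{T-1}\delta_l\,w_{i,l}\,|y_i-m_l|. \tag{8}
$$

**Lemma 2.** *For $\theta,\theta'\in(0,1]$,*

$$
\|\partial_\theta\log F_\theta\|_{L^2(F_{\theta'})}\le\frac{C\bar s\,e^{C\kappa}}n,\qquad
\|\dot F_\theta/F_\theta\|_{L^4(F_\theta)}\le Cn(1+\kappa)^2 .
$$

*Proof.* Put $U=\sum_ka_kw_{i,k}$. By (8), $|\dot z_k|$ and $|\dot q_k|$ are at most $2U$. By (7),

$$
|\dot w_{j,k}|\le w_{i,k}1_{\{j=i\}}+w_{j,k}(w_{i,k}+4\bar sU).
$$

So $|\dot m_k|$ and the nuclear norm of $\dot K_k$ are at most $C(w_{i,k}+\bar sU)$. For any vector $q$,

$$
|\langle q,\dot m_k\rangle|\le(w_{i,k}+4\bar sU)M_k(q),\qquad M_k(q)=|\langle q,y_i\rangle|+\sum_jw_{j,k}|\langle q,y_j\rangle| .
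$$

Because $\dot z_k=\rho_k\dot z_{k+1}-\delta_k\dot m_k$, the derivative of $\log f_*(z_0)$ has absolute value at most $|\langle z_0,\dot z_0\rangle|\le\sum_k\delta_k|\langle z_0,\dot m_k\rangle|$. Differentiating (6) now gives

$$
|\dot F/F|\le C\sum_ka_k(w_{i,k}+\bar sU)\big(\bar s+M_k(q_k)+M_k(z_0)\big). \tag{9}
$$

Let $\omega\sim F_{\theta'}$, and let $z_k',q_k'$ be the variables for the parameter $\theta'$. By (5), each of them is within $C\bar s$ of a centered Gaussian vector with covariance at most $2I$. The same holds for the variables $z_k,q_k$ for the parameter $\theta$, since

$$
|z_k-z_k'|\le|z_{k+1}-z_{k+1}'|+2\delta_k,\qquad |q_k-q_k'|\le|z_{k+1}-z'_{k+1}|.
$$

With $\bar y=\sum_j\pi_jy_j$, Jensen's inequality applied to $Z$ gives

$$
w_j(z,s)\le\pi_j\exp\big(s\langle z,y_j-\bar y\rangle+s^2/2\big). \tag{10}
$$

Hence $\|w_{j,k}\|_8\le\pi_je^{C\kappa}$, and the $L^8$ norms of $\langle q_k,y_j\rangle$ and $\langle z_0,y_j\rangle$ are at most $C(1+\bar s)$. The two random factors in (9) thus have $L^4$ norms at most $C\pi_ie^{C\kappa}$ and $Ce^{C\kappa}$. Hölder's inequality and division by $\theta$ give the first claim. For the second, use $w_{j,k}\le1$ in (9). ∎

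### B.3 Proof of Theorem 1

Write $\ell_\theta=\partial_\theta\log F_\theta$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$
D_{KL}(F_1\|F_0)\le\int(F_1-F_0)\log\frac{F_1}{F_0}\,d\Gamma
=\int_0^1\!\!\int_0^1\mathbb E_{F_{\theta'}}[\ell_{\theta'}\ell_\theta]\,d\theta\,d\theta'\le\frac{C_1\kappa e^{C_1\kappa}}{n^2}.
$$

Let $S^{-i}$ be $S$ without $x^i$. The chain rule and the independence of the $x^i$ give $I(\omega;S)\le\sum_iI(\omega;x^i\mid S^{-i})$. Each term is at most $\mathbb E D_{KL}(F_1\|F_0)$, because $F_0$ depends only on $S^{-i}$. Therefore $I(x_0;S)\le C_1\kappa e^{C_1\kappa}/n$.

It remains to prove $I(x_0;S)\le C\kappa$ when $\log n\le C_1\kappa$. Unrolling (5) gives $z_T=G+b\,y$. Here $G\sim\mathcal N(0,vI)$ with $v\ge1$, the number $b=\bar s-s_0\prod_k\rho_k$ lies in $[0,\bar s]$, and $y$ lies in the convex hull of the $y_j$.

Fix $S$, and let $\mathsf P_k$ be the entropy power of $z_k$, normalized to equal $1$ for $\mathcal N(0,I)$. If $\rho_k>0$, the map $z\mapsto\rho_kz+b_km(z,s_k)$ is a diffeomorphism with Jacobian determinant at least $\rho_k^d$. Entropy power is superadditive over independent sums, so $\mathsf P_{k+1}\ge\rho_k^2\mathsf P_k+\bar\rho_k^2$. This also holds when $\rho_k=0$. The variance of the Gaussian part satisfies the same recursion with equality. So $z_T$ has at least the entropy of $G$, and

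$$
D_{KL}\big(\mathrm{Law}(z_T\mid S)\,\|\,\mathrm{Law}(G)\big)\le\frac{\mathbb E|z_T|^2-\mathbb E|G|^2}{2v}\le\bar s\sqrt{2\log n}+\frac\kappa2 .
$$

The last step uses $\mathbb E\max_j\langle G,y_j\rangle\le\sqrt{2v\log n}$. The law of $G$ does not depend on $S$, so this bounds $I(x_0;S)$ by $C\kappa$. ∎

## C Proofs in Section 5

We keep the notation of Appendix B. Put $L=A\log N$, where $A$ is a large absolute constant chosen at the end. The constants $C,c$ below do not depend on $A$. By enlarging the constant in Theorem 2, we may assume that $hL^6$ is smaller than any given absolute constant. The symbol $\nu$ denotes any quantity bounded by $CN^Ce^{-cL}$. Note that $n,T,\kappa,1/h\le N$.

Now $\rho_k\ge e^{-h/2}\ge1/2$, so $c_k=0$. Put $s_k'=s_k+\delta_k=s_{k+1}/\rho_k$ and $\tau_k=\delta_k/s_k$. Admissibility gives $\tau_k\le s_{k+1}^2/s_k^2-1$, and therefore

$$
\tau_k\le2h,\qquad\sum_k\tau_k\le L,\qquad s_0\le h,\qquad\lambda_Td\le h^2 .
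$$

Up to and including (19), we fix $S$, $i$ and $\theta\in(0,1]$. All bounds are uniform in them.

### C.1 Typical Points

Call $z$ *$\ell$-typical at level $s$* if there is an index $j$ with $\pi_j\ge e^{-L}$ such that

$$
|\langle z-sy_j,\,y_l-y_j\rangle|\le\ell\,|y_l-y_j|\quad\text{for all }l.
$$

*Typical* means $2\sqrt L$-typical. A draw from $\mu_s$ fails to be $\sqrt L$-typical with probability at most $ne^{-L}+2ne^{-L/2}\le\nu$. At a point $(z,s)$, write

$$
V_l=s(y_l-m),\qquad B_l=\langle z-sm,V_l\rangle,\qquad L_l=L+\log(1/w_l).
$$

**Lemma 3.** *(a) At a typical point, $|V_l|^2+|B_l|\le CL_l$ for all $l$.*

*(b) If $u_k$ is $\sqrt L$-typical at level $s_k'$, then $z_k$ is typical at level $s_k$.*

*Proof.* Let $z$ be $\ell$-typical with index $j$, where $\ell\ge\sqrt L$, and put $t_l=s|y_l-y_j|$. Then

$$
w_l\le w_l/w_j\le e^{L+\ell t_l-t_l^2/2}\le e^{2\ell^2-t_l^2/4}.
$$

Thus $t_l^2\le8\ell^2+4\log(1/w_l)$. Averaging under $w$ gives $\sum_lw_lt_l^2\le8\ell^2+4\log n\le12\ell^2$, and so $s|m-y_j|\le4\ell$. Part (a) follows from $|V_l|\le t_l+4\ell$ and

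$$
|B_l|\le|\langle z-sy_j,V_l\rangle|+|V_j||V_l|\le5\ell(t_l+4\ell).
$$

For (b), let $j$ be the index for $u_k$. Since $z_k-s_ky_j=(u_k-s_k'y_j)-\delta_k(m_k-y_j)$, the point $z_k$ is $\ell$-typical with the same index and $\ell=\sqrt L+\tau_ks_k|m_k-y_j|$. The first paragraph gives $\ell\le\sqrt L+4\tau_k\ell$, so $\ell\le2\sqrt L$. ∎

Separating the cases $w_l\ge e^{-L}$ and $w_l<e^{-L}$ shows that, for $0\le p\le3$,

$$
w_lL_l^pe^{ChL_l}\le C(L^pw_l+e^{-L/2}),\qquad\sum_lw_lL_l^pe^{ChL_l}\le CL^p. \tag{11}
$$

Put $g_k=w_{i,k}+\sqrt L|\dot z_k|+e^{-L/2}$. If $z_k$ is typical at level $s_k$, then (7), (11) and Lemma 3(a) give, for $0\le p\le2$,

$$
\sum_l|\dot w_{l,k}|\,L_l^pe^{ChL_l}\le CL^pg_k. \tag{12}
$$

### C.2 Comparison with an Exact Process

Define

$$
H(\omega)=Z(z_T,s_T)\prod_{k<T}\frac{Z(u_k,s_k')}{Z(z_{k+1},s_{k+1})}=Z(z_0,s_0)\prod_{k<T}\frac{Z(u_k,s_k')}{Z(z_k,s_k)} .
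$$

As a function of $\zeta_k$, the $k$-th factor of the first product is the $\gamma$-density of

$$
\sum_lw_{l,k+1}\,\mathcal N(\bar\rho_ks_k'y_l,\,I). \tag{13}
$$

So $H$ is a probability density relative to $\Gamma$. Under $H$, we first draw $z_T\sim\mu_{s_T}$ and then draw $\zeta_{T-1},\dots,\zeta_0$ in turn from (13). In particular $z_T$ has exactly the law of the rescaled kernel estimator with weights $\pi$.

By (6), $F=He^{\mathcal E}$ with $\mathcal E=e_*+\sum_ke_k$, where

$$
e_*=\log\frac{f_*(z_0)}{Z(z_0,s_0)},\qquad
e_k=\log\frac{\gamma(z_k)Z(z_k,s_k)}{\gamma(u_k)Z(u_k,s_k')\det(I+\delta_ks_kK_k)} .
$$

Thus $e^{e_k}$ is the density, relative to $\mu_{s_k'}$, of the image of $\mu_{s_k}$ under $z_k\mapsto u_k$.

Call $z_0$ *moderate* if $|z_0|^2\le dL$ and $\max_j|\langle z_0,y_j\rangle|\le\sqrt L$. This fails with probability at most $\nu$ under $f_*$ and under $\mu_{s_0}$.

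**Lemma 4.** *If $z_k$ is typical, then $|e_k|\le C\tau_k^2L^2$ and $|\dot e_k|\le C\tau_k^2L^2g_k$. If $z_0$ is moderate, then $|e_*|\le ChL$ and $|\dot e_*|\le ChLg_0$.*

*Proof.* Drop the index $k$. Put $\Sigma=\sum_lw_lV_lV_l^\top$ and $X_l=\tau B_l-(\tau+\tau^2/2)|V_l|^2$. From $u-s'y_l=z-sy_l-\tau V_l$ we get

$$
e=-\log\det(I+\tau\Sigma)-\log\sum_lw_le^{X_l}.
$$

Since $\sum_lw_lB_l=0$,

$$
\sum_lw_le^{X_l}=1-(\tau+\tau^2/2)\operatorname{tr}\Sigma+Q,\qquad Q=\sum_lw_l(e^{X_l}-1-X_l).
$$

By Lemma 3(a) and (11), $|X_l|\le C\tau L_l$, $\operatorname{tr}\Sigma\le CL$ and $0\le Q\le C\tau^2L^2$. The terms $\tau\operatorname{tr}\Sigma$ from the two logarithms cancel, which leaves $|e|\le C\tau^2L^2$.

For the derivative, use $\sum_j\dot w_j=0$ and $\sum_jw_jV_j=0$ to write

$$
\dot V_l=-\sum_j\dot w_jV_j,\qquad \dot B_l=\langle\dot z+\dot V_l,V_l\rangle-\sum_j\dot w_jB_j,\qquad\dot\Sigma=\sum_j\dot w_jV_jV_j^\top .
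$$

By (12), $|\dot V_l|\le C\sqrt Lg$ and $|\dot X_l|\le C\tau L_lg$, and $\dot\Sigma$ has nuclear norm at most $CLg$. By (11) and (12),

$$
|\dot Q|\le\sum_l\big(|\dot w_l|X_l^2+w_l|X_l||\dot X_l|\big)e^{|X_l|}\le C\tau^2L^2g .
$$

Finally,

$$
\dot e=-\tau\operatorname{tr}\big[(I+\tau\Sigma)^{-1}\dot\Sigma\big]+\frac{(\tau+\tau^2/2)\operatorname{tr}\dot\Sigma-\dot Q}{\sum_lw_le^{X_l}} .
$$

The inverse matrix is within $C\tau L$ of $I$ in operator norm, and the denominator is within $C\tau L$ of $1$. So the terms $\tau\operatorname{tr}\dot\Sigma$ cancel, and $|\dot e|\le C\tau^2L^2g$.

If $z_0$ is moderate, then $|\log f_*(z_0)|\le\lambda_TdL\le h^2L$, and every exponent in $Z(z_0,s_0)$ has absolute value at most $2h\sqrt L$. This bounds $e_*$ and gives $|w_{i,0}-\pi_i|\le Ch\sqrt Lw_{i,0}$. The last claim follows from

$$
\dot e_*=\tfrac{\lambda_T}{1+\lambda_T}\langle z_0,\dot z_0\rangle-(w_{i,0}-\pi_i)-s_0\langle m_0,\dot z_0\rangle .\qquad∎
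$$

Let $\mathcal G_k$ be the event that $z_k,\dots,z_T$ are typical at their levels. Let $\mathcal G$ be the event that $\mathcal G_0$ holds and $z_0$ is moderate. The bounds on $|e_*|$ and $|e_k|$ in Lemma 4 sum to at most $\varepsilon_0:=ChL^3\le1/10$. In particular $|\mathcal E|\le\varepsilon_0$ on $\mathcal G$.

**Lemma 5.** *We have $F(\mathcal G^c)+H(\mathcal G^c)\le\nu$. Under $H$, the law of $z_k$ restricted to $\mathcal G_k$ is at most $2\mu_{s_k}$.*

*Proof.* Under $F$ we argue forwards. The noising $u_k\mapsto z_{k+1}$ maps $\mu_{s_k'}$ to $\mu_{s_{k+1}}$. Consider the event that $z_0$ is moderate and $z_0,\dots,z_{k-1}$ are typical. By induction and the interpretation of $e_k$ as a log-density, the law of $z_k$ restricted to this event is at most $e^{\varepsilon_0}\mu_{s_k}$. A union bound over the first failure gives $F(\mathcal G^c)\le\nu$.

Under $H$ we argue backwards from $z_T\sim\mu_{s_T}$. If $z_{k+1}\sim\mu_{s_{k+1}}$, then $(z_{k+1},\zeta_k)$ has density $Z(u_k,s_k')$ relative to $\gamma\otimes\gamma$. So the transition $z_{k+1}\mapsto u_k$ maps $\mu_{s_{k+1}}$ to $\mu_{s_k'}$.

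Suppose that the law of $z_{k+1}$ restricted to $\mathcal G_{k+1}$ is at most $M\mu_{s_{k+1}}$. Then the law of $u_k$ restricted to that event is at most $M\mu_{s_k'}$. Lemma 3(b) gives $H(\mathcal G_{k+1}\setminus\mathcal G_k)\le M\nu$. By Lemma 4, the law of $z_k$ restricted to $\mathcal G_k$ is at most $Me^{C\tau_k^2L^2}\mu_{s_k}$. Hence $M\le e^{\varepsilon_0}\le2$ throughout. The case $k=0$ also bounds the probability that $\mathcal G_0$ holds and $z_0$ is not moderate. ∎

### C.3 The Influence of One Point on the Discretization Error

Let $f$ be the $\gamma$-density of $z_T$ under $F$. Abbreviate $Z=Z(\cdot,s_T)$, and put

$$
D_\theta=\sqrt f-\sqrt Z,\qquad W_\theta^2=\int w_i(z,s_T)^2\,d\mu_{s_T}(z).
$$

**Lemma 6.** *There is a function $\chi\ge0$ with $\|\chi\|_{L^2(\gamma)}\le\nu$ and $|D_1|\le\varepsilon_0\sqrt Z+\chi$, where $Z$ is taken at $\theta=1$. Moreover,*

$$
\|D_1-D_0\|_{L^2(\gamma)}\le ChL^6W_1+\nu .
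$$

*Proof.* Write $W=W_\theta$.

*Step 1: the derivative of the error.* An observation at level $s_k$ can be generated from one at level $s_T$ by scaling and adding noise, and $w_i$ is the posterior probability of the index $i$. Jensen's inequality therefore gives $\int w_i(\cdot,s_k)^2d\mu_{s_k}\le W^2$. By Lemma 5, $\|w_{i,k}1_{\mathcal G_k}\|_{L^2(H)}\le2W$.

On $\mathcal G_k$, (8), (11) and Lemma 3(a) give $|\dot z_k|\le C\sqrt L\sum_{l\ge k}\tau_lw_{i,l}+\nu$. Using $\sum_l\tau_l\le L$, and then Lemma 4, we get

$$
\|g_k1_{\mathcal G_k}\|_{L^2(H)}\le CL^2W+\nu,\qquad\|\dot{\mathcal E}1_{\mathcal G}\|_{L^2(H)}\le ChL^5W+\nu. \tag{14}
$$

*Step 2: the derivative of $H$.* By (13),

$$
\frac{\dot H}H=w_{i,T}-\pi_i+\sum_{k<T}\Delta_k,\qquad
\Delta_k=\frac{\sum_l\dot w_{l,k+1}\gamma(\zeta_k-\bar\rho_ks_k'y_l)}{\sum_lw_{l,k+1}\gamma(\zeta_k-\bar\rho_ks_k'y_l)} .
$$

By (7) and (8), $|\Delta_k|\le C(1+\kappa)$. Hence, everywhere,

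$$
|\dot H/H|\le CN^C. \tag{15}
$$

Condition on $z_T,\zeta_{T-1},\dots,\zeta_{k+1}$. These variables determine $\mathcal G_{k+1}$, $z_{k+1}$ and $\dot z_{k+1}$. Under $H$, the conditional mean of $\Delta_k$ is $\sum_l\dot w_{l,k+1}=0$.

To bound its conditional second moment, evaluate $w,V,\Sigma$ at step $k+1$. Put $\varsigma^2=\bar\rho_k^2/\rho_k^2$, which is at most $3\tau_k$ because $1/\rho_k\le1+\tau_k$. For $G\sim\gamma$, let $E_l=\exp(\varsigma\langle G,V_l\rangle-\varsigma^2|V_l|^2/2)$. After translating $\zeta_k$ by its conditional mean, the second moment equals

$$
\mathbb E_G\frac{\big(\sum_l\dot w_l(E_l-1)\big)^2}{\sum_lw_lE_l}.
$$

On $\mathcal G_{k+1}$, Jensen's inequality bounds the denominator below by $e^{-\varsigma^2\operatorname{tr}\Sigma/2}\ge1/2$. By Minkowski's inequality and (12), the second moment is then at most

$$
2\Big(\sum_l|\dot w_l|\sqrt{e^{\varsigma^2|V_l|^2}-1}\Big)^2\le C\tau_kLg_{k+1}^2 .
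$$

The variables $w_{i,T}-\pi_i$ and $\Delta_k1_{\mathcal G_{k+1}}$, $k<T$, are orthogonal in $L^2(H)$, and their sum equals $\dot H/H$ on $\mathcal G$. The first has norm at most $W$. With (14), this gives

$$
\|(\dot H/H)1_{\mathcal G}\|_{L^2(H)}\le CL^3W+\nu. \tag{16}
$$

*Step 3: integrating out $\zeta$.* Let $\Phi=\sqrt F$ and $\Psi=\sqrt H$, so that $\Phi=\Psi e^{\mathcal E/2}$. On $\mathcal G$ we have $|\Phi-\Psi|\le\varepsilon_0\Psi$ and $|\dot\Phi-\dot\Psi|\le\varepsilon_0|\dot\Psi|+\Psi|\dot{\mathcal E}|$. The restrictions of $\Phi,\Psi,\dot\Phi,\dot\Psi$ to $\mathcal G^c$ have $L^2(\Gamma)$ norm at most $\nu$, by Lemma 5, (15) and the $L^4$ bound in Lemma 2. Hence (14) and (16) give

$$
\|\dot\Psi\|_{L^2(\Gamma)}\le CL^3W+\nu,\qquad\|\dot\Phi-\dot\Psi\|_{L^2(\Gamma)}\le ChL^6W+\nu. \tag{17}
$$

For fixed $z_T=z$, let $\|\cdot\|_z$ and $\langle\cdot,\cdot\rangle_z$ be the Gaussian $L^2$ norm and inner product over $(\zeta_k)_k$. Then $\sqrt f=\|\Phi\|_z$ and $\sqrt Z=\|\Psi\|_z$. With $\chi(z)=\|(\Phi+\Psi)1_{\mathcal G^c}\|_z$,

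$$
\|\Phi-\Psi\|_z\le\varepsilon_0\sqrt Z+\chi,\qquad\|\chi\|_{L^2(\gamma)}\le\nu. \tag{18}
$$

This proves the first claim.

By Lemma 2, (15) and Fubini's theorem, for almost every $z$ the maps $\theta\mapsto\Phi,\Psi$ are locally absolutely continuous on $(0,1]$ in $\|\cdot\|_z$. So, almost everywhere,

$$
\dot D=\Big\langle\frac\Phi{\|\Phi\|_z},\dot\Phi-\dot\Psi\Big\rangle_z+\Big\langle\frac\Phi{\|\Phi\|_z}-\frac\Psi{\|\Psi\|_z},\dot\Psi\Big\rangle_z .
$$

By (18), the two unit vectors differ by at most $2\varepsilon_0+2\chi/\sqrt Z$. By (15), $\|\dot\Psi\|_z\le CN^C\sqrt Z$. Thus $|\dot D|\le\|\dot\Phi-\dot\Psi\|_z+2\varepsilon_0\|\dot\Psi\|_z+CN^C\chi$, and (17) gives

$$
\|\theta\,\partial_\theta D_\theta\|_{L^2(\gamma)}\le ChL^6W_\theta+\nu. \tag{19}
$$

*Step 4: integrating over $\theta$.* We have $\pi_i\le2\theta/n$ and $\pi_j\ge\theta/n$ for all $j$. Since $W_\theta^2$ is the $\gamma$-integral of the squared $i$-th term of $Z$ divided by $Z$, it follows that $W_\theta^2\le4\theta W_1^2$.

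Lemma 2 and (10) show that $\sqrt F$ and $\sqrt Z$ are $Ce^{C_2\kappa}$-Lipschitz in $\theta\in[0,1]$, as maps into $L^2(\Gamma)$ and $L^2(\gamma)$ respectively. The same then holds for $D_\theta$. Use this bound below $\theta_0=e^{-C_2\kappa-L}$, and (19) above it:

$$
\|D_1-D_0\|_{L^2(\gamma)}\le Ce^{-L}+ChL^6W_1\int_0^1\theta^{-1/2}d\theta+\nu\,(C_2\kappa+L).
$$

Since $\kappa\le N$, the first and last terms are of the form $\nu$. ∎

### C.4 Proof of Theorem 2

For a positive random variable $X$, let $\operatorname{Ent}X=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$.

**Lemma 7.** *Let $a,b>0$ be random variables with $|a-b|\le\epsilon b$, where $\epsilon\le1/10$ and $\operatorname{Ent}b^2<\infty$. Then*

$$
\big|\sqrt{\operatorname{Ent}a^2}-\sqrt{\operatorname{Ent}b^2}\big|\le C\epsilon\sqrt{\operatorname{Ent}b^2}+C\sqrt{\operatorname{Var}(a-b)} .
$$

*Proof.* Let $\Theta(x)=\varphi(x^2)/(x-1)^2$, with $\Theta(1)=2$. Then

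$$
\operatorname{Ent}a^2=\min_{t>0}\mathbb E[(a-t)^2\Theta(a/t)],
$$

and the minimum is attained at $t^2=\mathbb Ea^2$. The function $\Theta$ is smooth and positive on $(0,\infty)$, and $\Theta(0+)=1$. Moreover, $x\Theta'(x)/\Theta(x)$ tends to $0$ at both ends and is therefore bounded.

Take $t=\sqrt{\mathbb Eb^2}$ and $t'=t+\mathbb E(a-b)$. Then $|t'-t|\le\epsilon t$, so $\Theta(a/t')\le(1+C\epsilon)\Theta(b/t)$. Write $a-t'=(b-t)+Y$ with $Y=a-b-\mathbb E(a-b)$. Minkowski's inequality gives

$$
\sqrt{\operatorname{Ent}a^2}\le(1+C\epsilon)\Big(\sqrt{\operatorname{Ent}b^2}+\sqrt{\mathbb E[Y^2\Theta(b/t)]}\Big).
$$

If $b\le2t$, then $\Theta(b/t)\le C$. If $b>2t$, then $|Y|\le\epsilon(b+t)\le3\epsilon(b-t)$. Hence $\mathbb E[Y^2\Theta(b/t)]\le C\operatorname{Var}(a-b)+9\epsilon^2\operatorname{Ent}b^2$, which proves one direction. For the other, exchange $a$ and $b$ and use $|a-b|\le2\epsilon a$. ∎

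Now take uniform weights and let $S$ be random. Entropies and variances below are over $S$, for fixed $z$. We have

$$
I(x_0;S)=\int\operatorname{Ent}f\,d\gamma,\qquad J_n=\int\operatorname{Ent}Z\,d\gamma .
$$

The Efron–Stein inequality states that $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ whenever $X$ is a function of $S$ and each $X_i$ is a function of $S^{-i}$. Apply it to $X=\sqrt f-\sqrt Z$, with $X_i$ equal to the function $D_0$ for the index $i$. The sum over $i$ of $\mathbb EW_1^2$ is the quantity in Lemma 1. So Lemma 6 gives

$$
\int\operatorname{Var}\big(\sqrt f-\sqrt Z\big)\,d\gamma\le Ch^2L^{12}(J_n+1/n)+\nu. \tag{20}
$$

Let $a$ be $\sqrt f$ clipped to the interval $[(1-\varepsilon_0)\sqrt Z,(1+\varepsilon_0)\sqrt Z]$, and put $\tilde I=\int\operatorname{Ent}a^2\,d\gamma$. By Lemma 6, $\mathbb E\int(a-\sqrt f)^2d\gamma\le\nu$. Apply Lemma 7 for each $z$ with $b=\sqrt Z$, and take $L^2(\gamma)$ norms. By (20),

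$$
\big|\sqrt{\tilde I}-\sqrt{J_n}\big|\le ChL^6\sqrt{J_n+1/n}+\nu. \tag{21}
$$

It remains to remove the clipping. The function $\Xi(x)=x\log^2(e+x)$ is increasing and convex on $[0,\infty)$, and for $x,y\ge0$,

$$
|x^2\log x^2-y^2\log y^2|\le C|x-y|\sqrt{1+\Xi(x^2)+\Xi(y^2)} .
$$

Apply this to the pairs $(\sqrt f,a)$ and $(\sqrt{\mathbb Ef},\sqrt{\mathbb Ea^2})$. The Cauchy–Schwarz and Jensen inequalities give

$$
|I(x_0;S)-\tilde I|\le\nu\Big(1+\mathbb E\!\int\Xi(F)\,d\Gamma+\mathbb E\!\int\Xi(4Z)\,d\gamma\Big)^{1/2}.
$$

By (6), $\log F\le\lambda_T|z_0|^2/2+\sum_ka_k\max_j|\langle q_k,y_j\rangle|$. Also $\log Z\le\bar s\max_j|\langle z,y_j\rangle|$. These upper bounds have second moments at most $CN^C$, under $F$ and $\mu_{s_T}$ respectively. This follows from $\lambda_Td\le1$ and the Gaussian comparison in the proof of Lemma 2. Hence $|I(x_0;S)-\tilde I|\le\nu$.

Finally, choose $A$ so large that this $\nu$ and the one in (21) are at most $1/N\le h/n$. Since $hL^6\le1$, (21) then yields $|I(x_0;S)-J_n|\le ChL^6(J_n+1/n)$. ∎

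### C.5 Consequences and Lower Bounds

Corollary 1 is immediate from Theorem 2 and Proposition 1.

**Proof of Corollary 2.** Let $P_0$ be uniform on the $d$ coordinate vectors scaled by $R$. As $d\to\infty$, the law of large numbers shows that $\log r$ converges in distribution to $\mathcal N(-\kappa/2,\kappa)$. When the limit law is tilted by $r$, the variable $\log r$ has law $\mathcal N(\kappa/2,\kappa)$, and so exceeds $\bar s+\kappa/2$ with probability at least $c$. By Fatou's lemma,

$$
\liminf_{d\to\infty}\Lambda_n\ge c\,(1-e^{-\bar s})\log\Big(1+\frac{e^{\bar s+\kappa/2}-1}{n}\Big).
$$

For $\kappa\le1$, this is at least $c\kappa/n$. For $\kappa\ge1$, it is at least $c\log(1+e^{\kappa/2}/n)$, which by concavity is at least $c\min\{1,e^{\kappa/4}/n\}\log(1+e^{\kappa/4})$. By Proposition 1, $J_n$ therefore has the claimed size for a large fixed $d$. Along schedules uniform in $\log\lambda$ with $\lambda_T=h^2/(d+R^2)$ and $h\to0$, we have $h\log^6N\to0$. Theorem 2 then gives $I(x_0;S)\ge J_n/2$ for small $h$. ∎

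**Proof of Proposition 3.** Take $d=R=1$ and $P_0=\frac1n\delta_0+\frac{1-1/n}2(\delta_{-1}+\delta_1)$. Proposition 1 gives $J_n\le3e/n\le9/n$. Let $s_k=ne^{-(T-k)h/2}$, where $T$ is the least integer for which $s_0\le h/2$. This schedule has mesh $h$ and $\log N\le C\log n$. The DDIM step is $z_{k+1}=z_k+\delta_km_k$, with $hs_k/2\le\delta_k\le hs_k$.

Let $n_+$ and $n_-$ count the training points at $1$ and $-1$. Split the event $|n_+-n_-|\le n^{2/3}$ into $\mathcal A_0$, where $0\notin S$, and $\mathcal A_1$, where $0\in S$. For large $n$, each has probability at least $1/4$. Put $\psi(S)=\mathbb P(|z_T|\le1\mid S)$.

On $\mathcal A_0$, we have $m(z,s)=\tanh(sz+b)$ with $|b|\le1$. Put $z'=z_{T-1}+b/s_{T-1}$. If $|z_T|\le1$, then $|z'+\delta_{T-1}\tanh(s_{T-1}z')|\le2$. The two terms have the same sign, so $|z'|\le C/(hn^2)$. Every step is expansive, so $z_{T-1}$ has Lebesgue density at most $1$. Hence $\psi(S)\le C/(hn^2)\le1/n$.

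On $\mathcal A_1$, put $s_*=4\sqrt{\log n}$. For $s\ge s_*$ and $|z|\le2$, the posterior mass of $\{-1,1\}$ is at most $ne^{2s-s^2/2}\le n^{-4}$. So $|m|\le n^{-4}$ and $K\le n^{-4}$ there. For $s<s_*$, we have $|m(0,s)|\le n^{-1/3}$ and $K\le1$.

The inverse steps are 1-Lipschitz, so $|z_k|\le|z_{k+1}|+\delta_k|m(0,s_k)|$. The increments sum to at most $2s_*n^{-1/3}+n^{-3}\le1$. Thus a trajectory ending in $[-1,1]$ stays in $[-2,2]$. Since $\log(1+x)\le\sqrt x$, its log-Jacobian satisfies

$$
\sum_k\log(1+\delta_ks_kK_k)\le1+\sum_{k:\,s_k<s_*}\sqrt h\,s_k\le C\sqrt{h^{-1}\log n}.
$$

The density of $z_0$ is at least $c$ on $[-2,2]$. Therefore $\psi(S)\ge\psi_1:=\exp(-C_3\sqrt{h^{-1}\log n})$ on $\mathcal A_1$.

Set $C_0=C_3+4$. The assumption on $h$ gives $\psi_1\ge n^{-1/2}\ge4/n$. Relative entropy dominates the squared Hellinger distance, so data processing gives

$$
I(x_0;S)\ge\mathbb E\Big(\sqrt{\psi(S)}-\sqrt{\mathbb E\psi(S)}\Big)^2\ge\frac18\big(\sqrt{\psi_1}-n^{-1/2}\big)^2\ge\frac{\psi_1}{32}\ge e^{-C_0\sqrt{h^{-1}\log n}} .\qquad∎
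$$
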